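\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{(B\arabic{assumption})}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\newcommand{\rr}{\mathrm{r}}
\newcommand{\sm}{\mathrm{s}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\toP}{\overset{P}{\to}}

\begin{document}

\title{A smoothness threshold for asymptotically uniformly most powerful tests of covariation with nonsynchronous observations}
\author{Claude}
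\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract.}
We determine how much of the power of the likelihood ratio test for nonsynchronous data remains available when the diffusion coefficient is an unknown function of time. The process is bivariate and driftless, with a deterministic, bounded, uniformly elliptic diffusion matrix that has a given modulus of continuity. The sampling times are exogenous, stationary and ergodic with a moment condition, and tests must keep their level conditionally on them. We find the local power envelope for tests on the quadratic covariation, for every concave modulus. For a H\"older ball of order $\beta$ on a fixed interval there are three cases. If $\beta>1/2$, a nonparametric test is asymptotically uniformly most powerful (AUMP) and has the parametric power at time-invariant alternatives. If $\beta<1/2$, another test is AUMP, and no test improves on the Hayashi--Yoshida test at local alternatives whose spot covariance tends to zero. If $\beta=1/2$, no AUMP test of zero covariation exists, unless a certain ratio of interval lengths is almost surely constant. For two shifted regular grids we give the envelope in closed form. For independent Poisson sampling with equal intensities, the variance bound at zero correlation changes across the threshold by the factor $16(1-\log 2)/3$, and this loss disappears if only the unconditional level is controlled.

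\section{Introduction}

Two assets are seldom traded at the same instants, so inference on their dependence has to be based on nonsynchronous observations. A basic problem is to test whether the quadratic covariation of the two prices vanishes. It can be approached through a parametric model for the diffusion coefficient, or without one.

The standard nonparametric tool is the estimator of Hayashi and Yoshida~\cite{hy05,hy08}. In the absence of drift it is unbiased however the coefficient varies in time. On the parametric side, Ogihara and Yoshida~\cite{oy14} constructed a quasi-likelihood, and Ogihara~\cite{ogi15,ogi23} proved that the resulting estimators are efficient. Ogihara and Ueno~\cite{ou25} then showed that the quasi-likelihood ratio test is asymptotically uniformly most powerful (AUMP) among invariant tests, in the sense of Choi et al.~\cite{chs96}. In their simulations of a driftless model with a constant coefficient, it detects a small covariation much more often than the Hayashi--Yoshida test. The two tests protect against different null hypotheses, however. One is designed for a parametric family, and the other for all time-varying coefficients with zero covariation. This raises the question of how far the null hypothesis can be enlarged before the gain in power, or the existence of an optimal test, is lost.

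Nonparametric efficiency has been studied in related settings. Mykland and Zhang~\cite{mz09} developed blockwise likelihood methods, and Renault et al.~\cite{rsw17} derived efficiency bounds for integrated volatility. Kanatani~\cite{kan05} minimized the mean squared error over weighted sums of products of nonsynchronous returns. Under microstructure noise, efficiency bounds for the covariation were obtained by Bibinger et al.~\cite{bhmr14} and Holtz~\cite{hol18}; there nonsynchronicity has no first-order effect. Recently, Djellout and Yang~\cite{dy26} described the moderate deviations of the Hayashi--Yoshida estimator under Poisson sampling. We have not found in this literature a bound on the power of arbitrary tests for noise-free nonsynchronous data that accounts for the regularity of the coefficient.

This paper gives such a bound and shows that it is attained. We consider a driftless process with a deterministic, bounded, uniformly elliptic diffusion matrix that has modulus of continuity $\omega$. The sampling scheme is exogenous, stationary and ergodic, with a moment condition on the gaps. The number of observations is of order $n$ and their spacing is of order $h_n$, where $nh_n^2\to0$. Levels and powers are conditional on the sampling times. The answer is governed by
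\[
\kappa_n=\sqrt n\,\omega(h_n),
\]
which compares the variation of the coefficient over one sampling interval with the statistical error $n^{-1/2}$.

There are three main results. First, for every concave $\omega$ we identify the local power envelope as the value of a convex program. Second, we evaluate it when $\kappa_n\to0$ and when $\kappa_n\to\infty$, and we construct an AUMP test in each case. In the former case the whole parametric power is retained. In the latter case the whole gain over the Hayashi--Yoshida test of zero covariation is lost, even at time-invariant alternatives. Third, when these two envelopes differ and $\kappa_n$ has a finite positive limit point, no AUMP test exists. Conditioning on the sampling times is no restriction for nonrandom grids. For Poisson sampling it is a real one, and we prove that the loss of power depends on it.

Several ideas come from elsewhere. The reduction of convex hypotheses to a closest pair is classical for Gaussian means; see Donoho~\cite{don94} and Armstrong and Koles\'ar~\cite{ak18}. The optimality of the Hayashi--Yoshida test is analogous to that of one-to-one matching in the conditional analysis of treatment effects by Armstrong and Koles\'ar~\cite{ak21}. The gap between conditional and unconditional inference is of the kind found by Robins and Ritov~\cite{rr97}. Our statistics apply Rao's minimum variance quadratic unbiased estimation~\cite{rao71} on blocks like those used for fast computation in~\cite{ou25}.

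Section~\ref{sec:main} describes the model and the test statistics and states the main results. Section~\ref{sec:ex} treats shifted grids and Poisson sampling. All proofs are in Section~\ref{sec:proofs}.

\subsection*{Notation}

For a matrix $F$, we write $[F]_{ab}$ for its entries, $\|F\|$ for its operator norm and $|F|$ for its Frobenius norm. Orthogonality of symmetric matrices refers to $\langle F,F'\rangle=\tr(FF')$. For a matrix-valued function, $\|H\|_\infty=\sup_t\|H(t)\|$. The $2\times2$ identity matrix is $\cE_2$, and $J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. The length of an interval $I$ is $|I|$. We denote the standard normal distribution function by $\Phi$ and set $z_\alpha=\Phi^{-1}(1-\alpha)$. The constant $C$ may change from line to line.

\section{Main results}\label{sec:main}

\subsection{Settings and two variance bounds}

Let $W$ be a two-dimensional standard Wiener process, and let
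\[
dX_t=b_t\,dW_t,\qquad 0\le t\le T_n=nh_n,
\]
where $b$ is an unknown deterministic function. Fix $0<c_1<1<c_2$, and let $\cK$ be the set of symmetric matrices $\Lambda$ with $c_1\cE_2\le\Lambda\le c_2\cE_2$. The following two assumptions are in force throughout.

\begin{assumption}
$nh_n^2\to0$. Moreover, $b_tb_t^\top\in\cK$ and $\|b_tb_t^\top-b_sb_s^\top\|\le\omega(|t-s|)$, where $\omega$ is a given continuous, concave, nondecreasing function on $[0,\infty)$ that vanishes exactly at $0$.
\end{assumption}

\begin{assumption}
$\Pi=(\Pi^1,\Pi^2)$ is a jointly stationary and ergodic pair of simple point processes on $\mathbb R$, independent of $W$, with finite intensities $\lambda_1,\lambda_2$. If $I^l(t)$ is the left-open interval between consecutive points of $\Pi^l$ that contains $t$, then $E|I^l(0)|<\infty$. The component $X^l$ is observed at $0$, at $T_n$, and at the points of $h_n\Pi^l$ in between.
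\end{assumption}

Both the fixed horizon $h_n=1/n$ and the long horizon of~\cite{ou25} are allowed. We measure time in units of $h_n$. The process $Y_t=h_n^{-1/2}X_{h_nt}$, $0\le t\le n$, is sampled at $\Pi$ and has diffusion matrix $\Sigma(t)=b_{h_nt}b_{h_nt}^\top$. With $\omega_n(x)=\omega(h_nx)$, the parameter space is
\[
\cC_n=\{\Sigma:[0,n]\to\cK\ ;\ \|\Sigma(t)-\Sigma(s)\|\le\omega_n(|t-s|)\text{ for all }s,t\}.
\]
The quantity of interest is
\[
\psi(\Sigma)=\frac1n\int_0^n[\Sigma(t)]_{12}\,dt=\frac{\langle X^1,X^2\rangle_{T_n}}{T_n},
\]
and for a fixed $\psi_0$ the null hypothesis is $\cH_n=\{\Sigma\in\cC_n;\ \psi(\Sigma)=\psi_0\}$. We write $P_\Sigma$ and $E_\Sigma$ for probability and expectation \emph{given} $\Pi$, while $P$ and $E$ also average over $\Pi$.

The points of $\Pi^1$ and of $\Pi^2$ define two partitions of any bounded interval $B=(s,t]$ into left-open intervals. List the intervals of both as $I_a$, $1\le a\le M_B$, and let $l(a)\in\{1,2\}$ be the component to which $I_a$ belongs. For a bounded function $H$ with values in the symmetric $2\times2$ matrices, define
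\[
[\xi_B]_a=\frac{1}{|I_a|^{1/2}}\int_{I_a}dY^{l(a)}_t,\qquad
[S_B(H)]_{ab}=\frac{1}{(|I_a||I_b|)^{1/2}}\int_{I_a\cap I_b}[H(t)]_{l(a)l(b)}\,dt,
\]
\[
[A_B]_{ab}=\tfrac12(|I_a||I_b|)^{1/2}\,1\{l(a)\ne l(b),\ I_a\cap I_b\neq\emptyset\}.
\]
Under $P_\Sigma$, the vector $\xi_B$ is centered Gaussian with covariance $S=S_B(\Sigma)$. The form $\xi_B^\top A_B\xi_B$ is the Hayashi--Yoshida estimator on $B$, and $\langle A_B,S_B(H)\rangle=\int_B[H]_{12}\,dt$. A number $K$ used as a subscript stands for $B=(0,K]$, so the observed vector is $\xi_n$. Put
\[
q_{B,\Sigma}(F)=2\tr(FSFS),\qquad \cJ_{B,\Sigma}(H)=\tfrac12\tr\big((S^{-1}S_B(H))^2\big).
\]
These are the variance of $\xi_B^\top F\xi_B$ and the Fisher information in the direction $H$.

For a constant $\Lambda\in\cK$, define a rough and a smooth Cram\'er--Rao bound by
\begin{equation}\label{eq:V}
V^{\rr}_B(\Lambda)=\max_{H}\Big\{2\int_B[H]_{12}\,dt-\cJ_{B,\Lambda}(H)\Big\},\qquad
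V^{\sm}_B(\Lambda)=\max_{H\text{ constant}}\Big\{2\int_B[H]_{12}\,dt-\cJ_{B,\Lambda}(H)\Big\}.
\end{equation}
Finally, let
\[
\chi(t)=\frac{|I^1(t)|\,|I^2(t)|}{|I^1(t)\cap I^2(t)|},\qquad \chi=\chi(0).
\]

\begin{prop}\label{prop:v}
\begin{enumerate}
\item There are positive Lipschitz functions $v^{\sm}\le v^{\rr}$ on $\cK$ such that, for $\bullet\in\{\rr,\sm\}$, $E\sup_{\Lambda\in\cK}|K^{-1}V_K^\bullet(\Lambda)-v^\bullet(\Lambda)|\to0$ as $K\to\infty$.
\item If $[\Lambda]_{12}=0$, then
\[
v^{\rr}(\Lambda)=[\Lambda]_{11}[\Lambda]_{22}\,E[\chi],\qquad v^{\sm}(\Lambda)=[\Lambda]_{11}[\Lambda]_{22}\big/E[1/\chi].
\]
In particular, $v^{\sm}(\Lambda)<v^{\rr}(\Lambda)$ unless $\chi$ is almost surely constant.
\item If $[\Lambda]_{12}\ne0$ and $P(\Pi^1\ne\Pi^2)>0$, then $v^{\rr}(\Lambda)<\liminf_{n}n^{-1}E[q_{n,\Lambda}(A_n)]$.
\end{enumerate}
\end{prop}

The number $v^{\sm}$ is the asymptotic information bound for the covariance in the time-invariant model with three unknown parameters. It therefore determines the local power of the likelihood ratio test in Section~3.1 of~\cite{ou25}. Part~3 says that, away from zero correlation, even the rough bound is below the variance of the Hayashi--Yoshida estimator. For $\Sigma\in\cC_n$ we write
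\[
\bar v^\bullet(\Sigma)=\frac1n\int_0^nv^\bullet(\Sigma(t))\,dt .
\]

\subsection{The test statistics}

Call $I_a$ \emph{inner} if it is neither the first nor the last interval of its partition of $B$. Let $F^\circ$ be the matrix $F$ with all non-inner rows and columns set to zero. Let $\cT_B^{\rr}$ be the space of all matrices $S_B(H)$, and let $\cT_B^{\sm}$ be the subspace given by constant $H$. Define spaces of symmetric matrices by
\[
\cN_B^0=\{0\},\qquad \cN_B^\bullet=\{N;\ N=N^\circ,\ N\perp\cT_B^\bullet\}\quad(\bullet\in\{\rr,\sm\}).
\]
The form $\xi_B^\top N\xi_B$ has mean zero for every $\Sigma$ if $N\in\cN_B^{\rr}$, and for every constant $\Sigma$ if $N\in\cN_B^{\sm}$. For $\bullet\in\{0,\rr,\sm\}$, set
\[
U_B^\bullet(\Lambda)=\min_{N\in\cN_B^\bullet}q_{B,\Lambda}(A_B+N),
\]
and let $N_B^\bullet(\Lambda)$ be the minimizer.

We also need a pilot estimator $\tilde\Lambda_B$. Compute the two realized variances and the Hayashi--Yoshida estimator from the inner intervals of $B$, divide the resulting matrix by $|B|$, and project it onto $\cK$ in the Frobenius norm.

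Divide $(0,n]$ into $L$ blocks $B_k=((k-1)K,kK]$, where $K=n/L$ satisfies
\begin{equation}\label{eq:K}
K\to\infty,\qquad K\le\sqrt n .
\end{equation}
The subscript $[k]$ stands for $B_k$, and $\tilde\Lambda_{[0]}=\cE_2$. Define
\[
\hat\psi_n^\bullet=\frac1n\Big\{\xi_n^\top A_n\xi_n+\sum_{k=1}^L\xi_{[k]}^\top N_{[k]}^\bullet(\tilde\Lambda_{[k-1]})\,\xi_{[k]}\Big\},\qquad
\hat v_n^\bullet=\frac1n\sum_{k=1}^LU_{[k]}^\bullet(\tilde\Lambda_{[k-1]}),
\]
and $Z_n^\bullet=(n/\hat v_n^\bullet)^{1/2}(\hat\psi_n^\bullet-\psi_0)$. These are statistics, because increments over inner intervals are observed. In particular, $Z_n^0$ is a studentized Hayashi--Yoshida statistic.

\begin{thm}\label{thm:clt}
Let $\bullet\in\{0,\rr,\sm\}$ and assume \eqref{eq:K}. If $\bullet=\sm$, assume also that $K\kappa_n\to0$. Then
\[
\sup_{\Sigma\in\cC_n}\sup_{x\in\mathbb R}\Big|P_\Sigma\Big((n/\hat v_n^\bullet)^{1/2}(\hat\psi_n^\bullet-\psi(\Sigma))\le x\Big)-\Phi(x)\Big|\toP0 .
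\]
For $\bullet\in\{\rr,\sm\}$ and $\epsilon>0$, we also have $\sup_{\Sigma\in\cC_n}P_\Sigma(|\hat v_n^\bullet-\bar v^\bullet(\Sigma)|>\epsilon)\toP0$.
\end{thm}

\subsection{The power envelope}

Fix $\alpha\in(0,1)$. A sequence of tests $\phi_n$ has \emph{level $\alpha$} if
\begin{equation}\label{eq:level}
\sup_{\Sigma\in\cH_n}E_\Sigma[\phi_n]\le\alpha+o_P(1).
\end{equation}
For nonrandom sampling times this is the usual uniform asymptotic level. For random times it also protects against coefficients that depend on them.

A nonrandom sequence $(\Sigma_n)$ is \emph{interior} if, for some $\eta>0$ and all large $n$,
\[
(c_1+\eta)\cE_2\le\Sigma_n(t)\le(c_2-\eta)\cE_2,\qquad \|\Sigma_n(t)-\Sigma_n(s)\|\le(1-\eta)\,\omega_n(|t-s|).
\]
It is a \emph{local alternative} with shift $u$ if in addition $\psi(\Sigma_n)=\psi_0+u/\sqrt n$. Unless stated otherwise, $u>0$. The information distance from $\Sigma_n$ to the null hypothesis is
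\[
D_n=D_n(\Sigma_n)=\min_{\Sigma\in\cH_n}\cJ_{n,\Sigma_n}(\Sigma_n-\Sigma)^{1/2}.
\]

\begin{thm}\label{thm:env}
Let $(\Sigma_n)$ be a local alternative. Every sequence of tests of level $\alpha$ satisfies
\[
E_{\Sigma_n}[\phi_n]\le\Phi(D_n-z_\alpha)+o_P(1).
\]
Equality holds for some sequence of tests of level $\alpha$, which may depend on $(\Sigma_n)$.
\end{thm}

\begin{thm}\label{thm:D}
Let $(\Sigma_n)$ be interior, with $\psi(\Sigma_n)=\psi_0+u_n/\sqrt n$ and $0<u_n=o(\sqrt n)$. Then
\[
\frac{D_n}{u_n}=
\begin{cases}
\bar v^{\rr}(\Sigma_n)^{-1/2}+o_P(1)&\text{if }\kappa_n/u_n\to\infty,\\[1mm]
\bar v^{\sm}(\Sigma_n)^{-1/2}+o_P(1)&\text{if }\kappa_n/u_n\to0.
\end{cases}
\]
\end{thm}

Since $\kappa_n/u_n=\omega(h_n)/(\psi(\Sigma_n)-\psi_0)$, the rough bound applies when the effect to be detected is much smaller than the possible variation of the coefficient between two observations.

\subsection{Existence and nonexistence of AUMP tests}

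A sequence $\phi_n$ of level $\alpha$ is \emph{AUMP} if $E_{\Sigma_n}[\phi_n]\ge E_{\Sigma_n}[\phi_n']-o_P(1)$ for every local alternative and every sequence $\phi_n'$ of level $\alpha$. It is \emph{unbiased} if $\inf_{\Sigma\in\cC_n}E_\Sigma[\phi_n]\ge\alpha-o_P(1)$.

\begin{thm}\label{thm:main}
\begin{enumerate}
\item If $\kappa_n\to0$, and $K$ satisfies \eqref{eq:K} and $K\kappa_n\to0$, then $1\{Z_n^{\sm}>z_\alpha\}$ is AUMP. Its local power is $\Phi(u\,\bar v^{\sm}(\Sigma_n)^{-1/2}-z_\alpha)+o_P(1)$.
\item If $\kappa_n\to\infty$ and $K$ satisfies \eqref{eq:K}, then $1\{Z_n^{\rr}>z_\alpha\}$ is AUMP. Its local power is $\Phi(u\,\bar v^{\rr}(\Sigma_n)^{-1/2}-z_\alpha)+o_P(1)$. For $\psi_0=0$, the Hayashi--Yoshida test $1\{Z_n^0>z_\alpha\}$ has level $\alpha$ and attains this power at every local alternative with $\sup_t|[\Sigma_n(t)]_{12}|\to0$.
\item Suppose that $\kappa_n$ has a limit point in $(0,\infty)$, and that some $\Lambda$ in the interior of $\cK$ satisfies $[\Lambda]_{12}=\psi_0$ and $v^{\sm}(\Lambda)<v^{\rr}(\Lambda)$. Then no sequence of tests of level $\alpha$ attains the envelope of Theorem~\ref{thm:env} at $\Lambda+uJ/\sqrt n$ for all $u>0$. In particular, no AUMP test exists.
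\item In cases 1 and 2, the tests $1\{|Z_n^{\sm}|>z_{\alpha/2}\}$ and $1\{|Z_n^{\rr}|>z_{\alpha/2}\}$, respectively, are AUMP among unbiased tests against local alternatives with $u\ne0$.
\end{enumerate}
\end{thm}

\begin{rem}
Let $\psi_0=0$ and suppose that $\chi$ is not almost surely constant. Then $\Lambda=\cE_2$ qualifies in part~3, and we obtain an exact criterion:
\[
\text{an AUMP test of zero covariation exists}\iff\min(\kappa_n,1/\kappa_n)\to0 .
\]
(For sufficiency, use $Z_n^{\sm}$ when $\kappa_n\le1$ and $Z_n^{\rr}$ otherwise.) For $\omega(x)=\ell x^\beta$ and $h_n=1/n$, cases 1, 2 and 3 correspond to $\beta>1/2$, $\beta<1/2$ and $\beta=1/2$. When $T_n\to\infty$ as in~\cite{ou25}, the Lipschitz class falls under case~1 because $nh_n^2\to0$, while every $\beta\le1/2$ falls under case~2.
\end{rem}

\section{Examples}\label{sec:ex}

In this section $\psi_0=0$ and $\Sigma_n=\cE_2+uJ/\sqrt n$. This is the testing problem for which~\cite{ou25} compare the two tests numerically.

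\subsection{Shifted regular grids}

Let $\Pi^1=\tau+\mathbb Z$ and $\Pi^2=\tau+s+\mathbb Z$, where $0<s\le1/2$ and $\tau$ is uniform on $[0,1)$. Here the whole transition can be computed.

\begin{prop}\label{prop:grid}
Let $\theta_n=2s(1-s)\sqrt n\int_0^{1/2}\omega(h_ny)\,dy$. For every value of $\tau$ and every $u>0$,
\[
D_n^2=\frac12\Big\{u^2+\big((1-2s)u-2\theta_n\big)_+^2\Big\}+o(1).
\]
Theorem~\ref{thm:env} also holds when $\tau$ is fixed, that is, for nonrandom grids.
\end{prop}

In this example $E[\chi]=2$, so the Hayashi--Yoshida test has limiting power $\Phi(u/\sqrt2-z_\alpha)$. For $h_n=1/n$ and $\omega(x)=\ell\sqrt x$, we have $\theta_n=\sqrt2\,s(1-s)\ell/3$. The Hayashi--Yoshida test is then asymptotically most powerful exactly when $(1-2s)u\le2\sqrt2\,s(1-s)\ell/3$.

\subsection{Poisson sampling}

\begin{prop}\label{prop:poi}
Let $\Pi^1$ and $\Pi^2$ be independent Poisson processes.
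\begin{enumerate}
\item We have
\[
E[\chi]=\frac2{\lambda_1}+\frac2{\lambda_2},\qquad
E[1/\chi]=2\lambda_1\lambda_2\int_0^1\!\!\int_0^1\frac{xy}{\lambda_1y+\lambda_2x}\,dx\,dy .
\]
If $\lambda_1=\lambda_2$, then $v^{\rr}(\cE_2)/v^{\sm}(\cE_2)=\frac{16}3(1-\log2)\approx1.64$.
\item For every $\omega$ as in (B1), there are tests with $\limsup_n\sup_{\Sigma\in\cH_n}E[E_\Sigma[\phi_n]]\le\alpha$ and $E_{\Sigma_n}[\phi_n]\toP\Phi(u\,v^{\sm}(\cE_2)^{-1/2}-z_\alpha)$ for all $u>0$.
\end{enumerate}
\end{prop}

Thus the conditional level \eqref{eq:level} cannot be replaced by the unconditional one in part~2 of Theorem~\ref{thm:main}. The least favorable covariance oscillates in step with the sampling times, which a function fixed in advance cannot do when the times are Poisson.

\section{Proofs of the Main Results}\label{sec:proofs}

All arguments below also apply along subsequences of $n$.

\subsection{Preparations}

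Concavity of $\omega$ and (B1) give
\begin{equation}\label{eq:omega}
\min(x,1)\,\kappa_n\le\sqrt n\,\omega_n(x)\le\max(x,1)\,\kappa_n,\qquad \omega_n(\sqrt n)\to0 .
\end{equation}
Let $e_1,e_2$ be the standard basis of $\mathbb R^2$. The functions $|I_a|^{-1/2}1_{I_a}e_{l(a)}$ are orthonormal in $L^2(B;\mathbb R^2)$, and $S_B(H)$ is the compression to their span of multiplication by $H$. Hence $S_B$ preserves the matrix order, $\|S_B(H)\|\le\|H\|_\infty$, and the spectrum of $S_B(\Sigma)$ lies in $[c_1,c_2]$. It follows that
\begin{equation}\label{eq:norms}
2c_1^2|F|^2\le q_{B,\Sigma}(F)\le2c_2^2|F|^2,\qquad
\frac{|S_B(H)|^2}{2c_2^2}\le\cJ_{B,\Sigma}(H)\le\frac{M_B\|H\|_\infty^2}{2c_1^2}.
\end{equation}
If $\|\Sigma-\Sigma'\|\le\epsilon$ on $B$, then $S_B(\Sigma)\le(1+\epsilon/c_1)S_B(\Sigma')$ and vice versa. Therefore
\begin{equation}\label{eq:comp}
q_{B,\Sigma}\le(1+\epsilon/c_1)^2q_{B,\Sigma'},\qquad \cJ_{B,\Sigma}\le(1+\epsilon/c_1)^2\cJ_{B,\Sigma'} .
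\end{equation}
If $B$ is split into intervals $B'$ and $B''$, then $\xi_B$ is a function of the independent vectors $\xi_{B'}$ and $\xi_{B''}$. A statistic carries no more Fisher information than the data, so
\begin{equation}\label{eq:sub}
\cJ_{B,\Sigma}(H)\le\cJ_{B',\Sigma}(H)+\cJ_{B'',\Sigma}(H).
\end{equation}

With $S=S_B(\Sigma)$, the Cauchy--Schwarz inequality for $S^{1/2}FS^{1/2}$ and $S^{-1/2}S_B(H)S^{-1/2}$ gives
\begin{equation}\label{eq:cs}
2\langle F,S_B(H)\rangle\le2\,q_{B,\Sigma}(F)^{1/2}\cJ_{B,\Sigma}(H)^{1/2}\le q_{B,\Sigma}(F)+\cJ_{B,\Sigma}(H),
\end{equation}
with equality throughout if $S_B(H)=2SFS$. Let $\Sigma=\Lambda$ be constant and $\bullet\in\{\rr,\sm\}$, and let $N^*$ minimize $q_{B,\Lambda}(A_B+N)$ over all $N\perp\cT_B^\bullet$. The normal equations say that $S(A_B+N^*)S\in\cT_B^\bullet$. Taking $F=A_B+N^*$ in \eqref{eq:cs}, we see that the maximum in \eqref{eq:V} is attained and equals $q_{B,\Lambda}(A_B+N^*)$. By Pythagoras' theorem,
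\begin{equation}\label{eq:dual}
q_{B,\Lambda}(A_B+N)=V_B^\bullet(\Lambda)+q_{B,\Lambda}(N-N^*)\qquad(N\perp\cT_B^\bullet).
\end{equation}

Put $r_B=\max_a|I_a|$ and
\[
w_B=2|A_B|^2=\sum|I_a||I_b|,\qquad g_B=\tfrac12|S_B(J)|^2=\sum\frac{|I_a\cap I_b|^2}{|I_a||I_b|}.
\]
Both sums run over the overlapping pairs with $l(a)=1$ and $l(b)=2$. By \eqref{eq:norms} and \eqref{eq:dual}, all the quantities $V_B^\bullet$ and $U_B^\bullet$ lie between $V_B^{\sm}$ and $c_2^2w_B$. By \eqref{eq:comp}, they are Lipschitz in $\Lambda$ with constant $Cw_B$.

The intervals of the other component that meet $I_a$ have total length at most $3r_B$. Schur's test with weights $|I_a|^{1/2}$, as in \cite[Lemma~4.1]{dy26}, gives the first inequality in
\begin{equation}\label{eq:edge}
\|A_B\|\le\tfrac32r_B,\qquad |F-F^\circ|^2\le8\|F\|^2 .
\end{equation}
The second holds because at most four rows and four columns are removed.

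\begin{lem}\label{lem:gauss}
Consider a sequence of Gaussian vectors $\xi\sim\mathcal N(0,S)$ of any dimensions, where the spectrum of $S$ lies in $[c_1,c_2]$, and nonrandom symmetric matrices $F$ and $\Delta$.
\begin{enumerate}
\item If $\|F\|/|F|\to0$, then the standardized form $\xi^\top F\xi$ converges in law to $\mathcal N(0,1)$.
\item If $\|\Delta\|\to0$ and $|\Delta|=O(1)$, then $\mathcal N(0,S+\Delta)$ and $\mathcal N(0,S)$ are mutually contiguous. With $F=\frac12S^{-1}\Delta S^{-1}$, their log-likelihood ratio is $\xi^\top F\xi-\langle F,S\rangle-\frac14\tr((S^{-1}\Delta)^2)$, up to a term that tends to zero in probability.
\end{enumerate}
\end{lem}

\begin{proof}
Part~1 follows by diagonalization and Lyapunov's theorem. Let $\mu_i$ be the eigenvalues of $S^{-1/2}\Delta S^{-1/2}$. The log-likelihood ratio equals $\frac12\sum_i\{\zeta_i^2\mu_i/(1+\mu_i)-\log(1+\mu_i)\}$, with independent standard normal $\zeta_i$. A second-order expansion, part~1 and Le Cam's first lemma give part~2.
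\end{proof}

\begin{lem}\label{lem:design}
The variables $\chi$ and $1/\chi$ are integrable. As $K\to\infty$, the following limits hold in $L^1$:
\[
r_K^2/K\to0,\qquad M_K/K\to\lambda_1+\lambda_2,\qquad w_K/K\to E[\chi],\qquad g_K/K\to E[1/\chi].
\]
\end{lem}

\begin{proof}
For $x>0$ we have $r_K^2\le x^2+\sum_l\int_0^K|I^l(t)|1\{|I^l(t)|>x\}\,dt$. Together with (B2), this gives the first limit. The second is the ergodic theorem.

Assign each overlapping pair to its longer member. This shows that $w_K\le3\sum_a|I_a|^2$, so $E[w_K]\le3K\sum_lE|I^l(0)|$. Let $G$ be $(0,K]$ with the non-inner intervals removed; its complement in $(0,K]$ has measure at most $2r_K$. The pairs of inner intervals contribute exactly $\int_G\chi(t)\,dt$ to $w_K$ and $\int_G\chi(t)^{-1}dt$ to $g_K$. Each non-inner interval contributes at most $3r_K^2$ to $w_K$, and at most $\|S_K(J)\|^2\le1$ to $g_K$. Hence
\[
0\le w_K-\int_G\chi(t)\,dt\le12r_K^2,\qquad 0\le g_K-\int_G\frac{dt}{\chi(t)}\le4 .
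\]
In particular, $E[\min(\chi,x)]\le E[w_K+2xr_K]/K$. Letting $K\to\infty$ and then $x\to\infty$ gives $E[\chi]<\infty$. Also $E[1/\chi]\le E[1/|I^1(0)|]=\lambda_1$. The complement of $G$ is negligible by uniform integrability, and the ergodic theorem gives the last two limits.
\end{proof}

For a constant $H$, we have $|S_K(H)|^2=\sum_a[H]_{l(a)l(a)}^2+2g_K[H]_{12}^2$. Hence there is $c>0$ such that
\begin{equation}\label{eq:good}
P(\Omega_K)\to1,\quad\text{where}\quad\Omega_K=\{|S_K(H)|^2\ge cK\|H\|^2\text{ for all constant }H\}.
\end{equation}

\subsubsection*{Proof of Proposition~\ref{prop:v}}

We use the continuous-parameter subadditive ergodic theorem of Kingman~\cite{kin73} in the following form. Let $x_B$ be a translation-covariant function of $(B,\Pi)$ that is subadditive in $B$. Suppose that $E\sup_{B\subset(0,1]}|x_B|<\infty$ and $\inf_{K\ge1}E[x_K]/K>-\infty$. Then $x_K/K$ converges in $L^1$, and the limit is constant because $\Pi$ is ergodic.

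By \eqref{eq:norms}, \eqref{eq:sub} and the bounds $w_B\le|B|^2$ and $E[w_K]\le CK$, the theorem applies to $-V_B^{\rr}(\Lambda)$ and, for constant $H$, to $\cJ_{B,\Lambda}(H)$. Denote the limits by $-v^{\rr}(\Lambda)$ and $\Gamma_\Lambda(H)$. By \eqref{eq:comp} and a finite net argument, the convergence holds with a supremum over $\Lambda\in\cK$ and $\|H\|\le1$ inside the expectation, and the limits are Lipschitz in $\Lambda$.

The quadratic form $\Gamma_\Lambda$ is uniformly positive definite by \eqref{eq:good}. Thus $2[H]_{12}-\Gamma_\Lambda(H)$ has a positive maximum $v^{\sm}(\Lambda)$. The maximizer $H_\Lambda$ is Lipschitz in $\Lambda$ and satisfies
\begin{equation}\label{eq:HL}
[H_\Lambda]_{12}=\Gamma_\Lambda(H_\Lambda)=v^{\sm}(\Lambda).
\end{equation}
It follows that $V_K^{\sm}/K\to v^{\sm}$ uniformly on $\cK$ in probability. The convergence holds in $L^1$ because $w_K/K$ is uniformly integrable. This proves part~1.

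For diagonal $\Lambda$,
\begin{equation}\label{eq:diag}
\cJ_{B,\Lambda}(H)\ge\frac1{[\Lambda]_{11}[\Lambda]_{22}}\sum\frac{(\int_{I_a\cap I_b}[H]_{12}\,dt)^2}{|I_a||I_b|},
\end{equation}
with equality if $H$ has zero diagonal. Maximizing in \eqref{eq:V} gives
\begin{equation}\label{eq:diag2}
V_B^{\rr}(\Lambda)=[\Lambda]_{11}[\Lambda]_{22}\,w_B=U_B^0(\Lambda),\qquad V_B^{\sm}(\Lambda)=[\Lambda]_{11}[\Lambda]_{22}\,|B|^2/g_B .
\end{equation}
Lemma~\ref{lem:design} and Jensen's inequality now give part~2.

The space $\cT_B^{\rr}$ consists of all symmetric matrices supported on $\{(a,b);\ I_a\cap I_b\ne\emptyset\}$. The projection $\mathsf P$ onto its orthogonal complement therefore sets these entries to zero. Taking $N=-c_2^{-2}\mathsf P(SA_nS)$ with $S=S_n(\Lambda)$ in \eqref{eq:dual}, we obtain
\[
q_{n,\Lambda}(A_n)-V_n^{\rr}(\Lambda)\ge2c_2^{-2}|\mathsf P(SA_nS)|^2 .
\]
Suppose that a point of one process is not a point of the other. It separates two intervals $I_a,I_{a'}$ and lies inside an interval $I_b$ of the other component. All terms in $[SA_nS]_{aa'}$ have the same sign, so
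\[
|[SA_nS]_{aa'}|\ge c_1|[\Lambda]_{12}|\,[S_n(J)]_{ab}[A_n]_{ba'}>0.
\]
For small $\epsilon>0$, the points for which this bound exceeds $\epsilon$ and the three intervals are shorter than $1/\epsilon$ have positive intensity. This proves part~3. \qed

\subsection{Proof of Theorem~\ref{thm:clt}}

The bound $V_B^\bullet$ treats both components as observed at the ends of $B$. We first show that these extra observations are not needed.

\begin{lem}\label{lem:boundary}
For $\bullet\in\{\rr,\sm\}$, $E\sup_{\Lambda\in\cK}|U_K^\bullet(\Lambda)-V_K^\bullet(\Lambda)|=o(K)$.
\end{lem}

\begin{proof}
We drop the subscript $K$ and write $S=S(\Lambda)$. By \eqref{eq:dual}, $0\le U^\bullet-V^\bullet\le C|N-N^*|^2$ for every $N\in\cN^\bullet$. Also $|N^*|^2\le Cw$.

\emph{The case $\bullet=\rr$.} We claim that $\|\mathsf PF\|\le4\|F\|$. Let $p(a)$ index the interval of the other component that contains the right endpoint of $I_a$. If $a\ne b$ and $I_a\cap I_b\ne\emptyset$, then $b=p(a)$ or $a=p(b)$. The entries of $F-\mathsf PF$ can thus be divided among a diagonal matrix, a matrix with at most one nonzero entry in each row, and a matrix with at most one in each column. The second has orthogonal columns and the third has orthogonal rows. All three therefore have operator norm at most $\|F\|$, which proves the claim.

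Define $N_0=0$ and $N_{m+1}=N_m-c_2^{-2}\mathsf P(S(A+N_m)S)$. On $(\cT^{\rr})^\perp$, the map $N\mapsto\mathsf P(SNS)$ is self-adjoint with spectrum in $[c_1^2,c_2^2]$, and $N^*$ is the fixed point of the recursion. With $\gamma=1-c_1^2/c_2^2$, we obtain
\[
|N_m-N^*|\le\gamma^m|N^*|,\qquad\|A+N_m\|\le5^m\|A\| .
\]
Since $N_m^\circ\in\cN^{\rr}$, \eqref{eq:edge} yields $U^{\rr}-V^{\rr}\le C(\gamma^{2m}w+25^mr^2)$, uniformly in $\Lambda$. Apply Lemma~\ref{lem:design} and then let $m\to\infty$.

\emph{The case $\bullet=\sm$.} Here $N^*=\frac12S^{-1}S(H^*)S^{-1}-A$ for a constant $H^*$ with $\cJ_\Lambda(H^*)=K[H^*]_{12}$. On $\Omega_K$ this forces $\|H^*\|\le C$, so $|N^*-(N^*)^\circ|\le C(1+r)$ by \eqref{eq:edge}. For large $K$, we also have $|S(H)|\le2|S(H)^\circ|$ on $\Omega_K$ for all constant $H$. Therefore
\[
|\langle(N^*)^\circ,S(H)^\circ\rangle|=|\langle(N^*)^\circ-N^*,S(H)\rangle|\le C(1+r)\,|S(H)^\circ| .
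\]
Subtract from $(N^*)^\circ$ its projection onto $\{S(H)^\circ;\ H\text{ constant}\}$. The result belongs to $\cN^{\sm}$ and lies within $C(1+r)$ of $N^*$. Hence $U^{\sm}-V^{\sm}\le C(1+r^2)+Cw1_{\Omega_K^c}$, whose expectation is $o(K)$.
\end{proof}

\begin{lem}\label{lem:pilot}
Let $B\subset(0,n]$ have length $K$, and let $\Sigma,\Sigma'\in\cC_n$. Then
\begin{align}
E_\Sigma\Big[\sup_{t\in B}\|\tilde\Lambda_B-\Sigma(t)\|^4\Big]&\le C\{\omega_n(K)^4+(r_B/K)^2\},\label{eq:pilot1}\\
\sup_{t\in B}\|\Sigma(t)-\Sigma'(t)\|&\le C\big\{\omega_n(K)+(r_B/K)^{1/2}(1+|S_n(\Sigma-\Sigma')|)\big\}.\label{eq:pilot2}
\end{align}
\end{lem}

\begin{proof}
Before the projection, each entry of $\tilde\Lambda_B$ has the form $\xi_n^\top F\xi_n$, where $|F|^2\le CK^{-2}\sum_a|I_a|^2\le Cr_B/K$ and the sum runs over the intervals of $B$. Its mean $\langle F,S_n(\Sigma)\rangle$ is within $C(\omega_n(K)+r_B/K)$ of the corresponding entry of $\Sigma(t)$, for every $t\in B$. The fourth central moment of a Gaussian quadratic form is at most $15$ times its squared variance, and the projection is a contraction. This gives \eqref{eq:pilot1}. The Cauchy--Schwarz inequality for $\langle F,S_n(\Sigma-\Sigma')\rangle$ gives \eqref{eq:pilot2}.
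\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:clt}}

The set $\cC_n$ is separable, and the law of $\xi_n$ is continuous in $\Sigma$ in total variation. Near-maximizers of the suprema can therefore be chosen as measurable functions of $\Pi$. It suffices to treat an arbitrary sequence of $\Pi$-measurable $\Sigma\in\cC_n$.

We drop the superscript $\bullet$ and write
\[
\Lambda_k=\Sigma((k-1)K),\quad S^{(k)}=S_{[k]}(\Sigma),\quad N^{(k)}=N_{[k]}(\Lambda_k),\quad \tilde N^{(k)}=N_{[k]}(\tilde\Lambda_{[k-1]}).
\]
Let $Q_k(F)=\xi_{[k]}^\top F\xi_{[k]}-\langle F,S^{(k)}\rangle$. Then $n(\hat\psi_n-\psi(\Sigma))=R_0+R_1+R_2+R_3$, where
\begin{align*}
R_0&=\sum_kQ_k(A_{[k]}+N^{(k)}),& R_1&=\xi_n^\top A_n\xi_n-\sum_k\xi_{[k]}^\top A_{[k]}\xi_{[k]},\\
R_2&=\sum_kQ_k(\tilde N^{(k)}-N^{(k)}),& R_3&=\sum_k\langle\tilde N^{(k)},S^{(k)}\rangle .
\end{align*}

\emph{The term $R_1$.} Split each observed increment at the ends of the blocks. Then $R_1$ is a sum of products of increments over disjoint intervals, so it is centered. As a quadratic form in $(\xi_{[k]})_k$, its matrix has squared Frobenius norm $\frac12(w_n-\sum_kw_{[k]})$. Lemma~\ref{lem:design} gives $E[R_1^2]=o(n)$.

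\emph{The term $R_2$.} The minimizers satisfy $|N_B(\Lambda)|^2\le Cw_B$. By Pythagoras' theorem and \eqref{eq:comp},
\[
q_{B,\Lambda}(N_B(\Lambda')-N_B(\Lambda))=q_{B,\Lambda}(A_B+N_B(\Lambda'))-U_B(\Lambda)\le Cw_B\|\Lambda'-\Lambda\| .
\]
The errors $\|\tilde\Lambda_{[k-1]}-\Lambda_k\|$ are bounded. By \eqref{eq:pilot1}, they tend to zero in $L^1$ uniformly in $k\ge2$. Since $w_K/K$ is uniformly integrable and $L\to\infty$,
\begin{equation}\label{eq:plug}
\sum_kE\big[w_{[k]}\|\tilde\Lambda_{[k-1]}-\Lambda_k\|\big]=o(n).
\end{equation}
Given $\Pi$, the summands of $R_2$ are martingale differences. Hence $E[R_2^2]=o(n)$.

\emph{The term $R_3$.} It vanishes for $\bullet\in\{0,\rr\}$. If $N\in\cN_{[k]}^{\sm}$, $|N|^2\le Cw_{[k]}$ and $\Sigma\in\cC_n$, then
\begin{equation}\label{eq:bias}
|\langle N,S_{[k]}(\Sigma)\rangle|=|\langle N,S_{[k]}(\Sigma-\Lambda_k)\rangle|\le C\omega_n(K)(w_{[k]}M_{[k]})^{1/2}.
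\end{equation}
By \eqref{eq:omega} and Lemma~\ref{lem:design}, the sum over $k$ of the right-hand side has expectation at most $C\sqrt n\,K\kappa_n$. Thus $R_3=o_P(\sqrt n)$ for $\bullet=\sm$. This is the only use of the condition $K\kappa_n\to0$.

\emph{The term $R_0$.} Put $\sigma_n^2=n^{-1}\sum_kU_{[k]}(\Lambda_k)$. By \eqref{eq:comp}, the conditional variance of $R_0$ is $n\sigma_n^2(1+o(1))$. By \eqref{eq:plug}, $\hat v_n-\sigma_n^2\to0$ in $L^1$. For $\bullet\in\{\rr,\sm\}$, stationarity, Proposition~\ref{prop:v} and Lemma~\ref{lem:boundary} give
\begin{equation}\label{eq:var}
E|\sigma_n^2-\bar v^\bullet(\Sigma)|\to0 .
\end{equation}
Since $U^0\ge U^{\rr}$, in all three cases $\sigma_n^2$ exceeds a positive constant with probability tending to one. Finally,
\[
\max_k\|A_{[k]}+N^{(k)}\|^2\le C\max_kw_{[k]}\le C\Big(KE[\chi]+\sum_k\big|w_{[k]}-KE[\chi]\big|\Big)=o_P(n).
\]
Part~1 of Lemma~\ref{lem:gauss}, applied conditionally to the block-diagonal form $R_0$, and Slutsky's lemma complete the proof. \qed

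\subsection{Proofs of Theorems~\ref{thm:env} and~\ref{thm:D}}

Take $L=\lceil\sqrt n\rceil$, and let $\check\Sigma$ be the function equal to $\tilde\Lambda_{[k]}$ on $B_k$. By Lemma~\ref{lem:design},
\begin{equation}\label{eq:mesh}
E\sum_k(r_{[k]}/K)^2=LK^{-2}E[r_K^2]\to0 .
\end{equation}
By the proof of Lemma~\ref{lem:pilot}, $\sup_{B_k}\|\check\Sigma-\Sigma\|$ is at most $C\omega_n(K)$ plus a variable whose conditional fourth moment is at most $C(r_{[k]}/K)^2$. A union bound and \eqref{eq:mesh} give nonrandom $\epsilon_n\to0$, with $\epsilon_n\ge n^{-1/4}$, such that
\begin{equation}\label{eq:unif}
\sup_{\Sigma\in\cC_n}P_\Sigma(\|\check\Sigma-\Sigma\|_\infty>\epsilon_n)\toP0 .
\end{equation}

\subsubsection*{Proof of Theorem~\ref{thm:env}}

It suffices to argue along a subsequence on which $M_n/n$, $w_n/n$, the sum in \eqref{eq:mesh} and the errors in \eqref{eq:level} and \eqref{eq:unif} converge almost surely. We may then fix $\Pi$.

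The set $\cH_n$ is convex and compact, and it contains $\Sigma_n-uJ/\sqrt n$ for large $n$. Let $\Sigma^*$ attain the minimum that defines $D_n$, and put $\delta=\Sigma_n-\Sigma^*$. Since $\langle A_n,S_n(\delta)\rangle=u\sqrt n$, \eqref{eq:norms} and \eqref{eq:cs} give
\begin{equation}\label{eq:Dbounds}
\frac{u^2n}{c_2^2w_n}\le D_n^2\le\frac{u^2M_n}{2c_1^2n}.
\end{equation}
Thus $D_n$ and $|S_n(\delta)|$ are bounded away from zero and infinity. By \eqref{eq:pilot2} and \eqref{eq:mesh}, $\|S_n(\delta)\|\le\|\delta\|_\infty\to0$.

Put $S=S_n(\Sigma_n)$ and
\begin{equation}\label{eq:Q}
F=\tfrac12S^{-1}S_n(\delta)S^{-1},\qquad Q=\xi_n^\top F\xi_n-\langle F,S_n(\Sigma^*)\rangle .
\end{equation}
The matrix $S_n(\Sigma^*)$ is unique by strict convexity, so $Q$ is a well-defined statistic. Under $P_{\Sigma_n}$, both its mean and its variance equal $D_n^2$. By \eqref{eq:comp} and Lemma~\ref{lem:gauss}, $(Q-E_\Sigma[Q])/D_n$ is asymptotically standard normal under every sequence $\Sigma$ with $\|\Sigma-\Sigma_n\|_\infty\to0$.

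Lemma~\ref{lem:gauss} also shows that the log-likelihood ratio of the observations, for $\Sigma_n$ against $\Sigma^*$, is $Q-D_n^2/2$ up to a term that vanishes in probability under both laws. The Neyman--Pearson lemma gives the upper bound.

For attainment, note that $\Sigma^*$ is a projection of $\Sigma_n$ onto a convex set. Hence
\[
E_\Sigma[Q]=\tfrac12\tr\big(S^{-1}S_n(\delta)S^{-1}S_n(\Sigma-\Sigma^*)\big)\le0\qquad(\Sigma\in\cH_n).
\]
Consider the test
\[
1\{Q>z_\alpha D_n,\ \|\check\Sigma-\Sigma_n\|_\infty\le2\epsilon_n\}.
\]
By \eqref{eq:unif}, its rejection probability tends to zero uniformly over null functions with $\|\Sigma-\Sigma_n\|_\infty>3\epsilon_n$. For the remaining null functions it is uniformly at most $\alpha+o(1)$, by asymptotic normality and $E_\Sigma[Q]\le0$. Its power at $\Sigma_n$ is $\Phi(D_n-z_\alpha)+o(1)$. \qed

\medskip
The next lemma supplies least favorable directions. Write $j_n(H)=n^{-1}\cJ_{n,\Sigma_n}(H)$.

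\begin{lem}\label{lem:dir}
Let $(\Sigma_n)$ be interior, let $\bullet\in\{\rr,\sm\}$, and let $0<\epsilon<\frac12\min_{\cK}v^{\sm}$. On events of probability at least $1-\epsilon-o(1)$, there are functions $H_n$, bounded by a nonrandom constant, such that
\[
\psi(H_n)=1,\qquad 1/j_n(H_n)\ge\bar v^\bullet(\Sigma_n)-\epsilon .
\]
Moreover, $\Sigma_n+x_nH_n/\sqrt n\in\cC_n$ for large $n$, provided that $x_n=o(\sqrt n)$ if $\bullet=\sm$, and $x_n=o(\kappa_n)$ if $\bullet=\rr$.
\end{lem}

\begin{proof}
For $\bullet=\sm$, take $H_n(t)=H_{\Sigma_n(t)}/\bar v^{\sm}(\Sigma_n)$, with $H_\Lambda$ as in \eqref{eq:HL}. Then $\psi(H_n)=1$. The function $H_n$ is bounded and has modulus $C\omega_n$, which gives the last assertion. Apply \eqref{eq:sub} to blocks satisfying \eqref{eq:K}. Freezing $\Sigma_n$ and $H_n$ at the left end of $B_k$ changes the information on that block by at most $CM_{[k]}\omega_n(K)$. Therefore
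\[
j_n(H_n)\le\frac1n\int_0^n\Gamma_{\Sigma_n(t)}(H_n(t))\,dt+o_P(1)=\frac1{\bar v^{\sm}(\Sigma_n)}+o_P(1).
\]

For $\bullet=\rr$, let $V_{B,R}(\Lambda)$ be the maximum in \eqref{eq:V} over $R$-Lipschitz functions $H$ that vanish at both ends of $B$. Every element of $\cT_B^{\rr}$ arises from such a function for some $R$. Hence $V_{B,R}\uparrow V_B^{\rr}$ as $R\to\infty$, uniformly on $\cK$ by Dini's theorem. By Proposition~\ref{prop:v} and dominated convergence, we can fix first $K$ and then $R$ so that
\[
E\sup_{\Lambda\in\cK}|K^{-1}V_{K,R}(\Lambda)-v^{\rr}(\Lambda)|\le\epsilon^2 .
\]
On each block $B_k$ with $k\le n/K$, take a maximizer for $\Lambda=\Sigma_n((k-1)K)$. Let $H'$ be the concatenation of these functions, extended by zero on the remainder of $(0,n]$. It is $R$-Lipschitz and bounded by $RK$. By \eqref{eq:comp} and \eqref{eq:sub},
\[
2\psi(H')-j_n(H')\ge\frac1n\sum_kV_{[k],R}\big(\Sigma_n((k-1)K)\big)-\frac{C(RK)^2\omega_n(K)}n\sum_kM_{[k]} .
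\]
By Markov's inequality, the right-hand side is at least $\bar v^{\rr}(\Sigma_n)-\epsilon$ with probability at least $1-\epsilon-o(1)$. On this event $\psi(H')\ge\frac14\min_{\cK}v^{\sm}$, and $H_n=H'/\psi(H')$ satisfies
\[
1/j_n(H_n)=\psi(H')^2/j_n(H')\ge2\psi(H')-j_n(H')\ge\bar v^{\rr}(\Sigma_n)-\epsilon .
\]
For a constant $R'$, \eqref{eq:omega} gives
\[
\|H_n(t)-H_n(s)\|\le R'\min(|t-s|,1)\le R'\sqrt n\,\omega_n(|t-s|)/\kappa_n.
\]
Since $\kappa_n=o(\sqrt n)$, the last assertion follows.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:D}}

Let $\bullet=\rr$ in the first case and $\bullet=\sm$ in the second. On the event of Lemma~\ref{lem:dir}, $\Sigma_n-u_nH_n/\sqrt n$ belongs to $\cH_n$. Thus $D_n/u_n\le(\bar v^\bullet(\Sigma_n)-\epsilon)^{-1/2}$ there. As $\epsilon$ is arbitrary, the upper bound follows.

For the lower bound, choose blocks satisfying \eqref{eq:K}, with $K\kappa_n/u_n\to0$ if $\bullet=\sm$. Let $N$ be the sum of the matrices $N_{[k]}^\bullet(\Sigma_n((k-1)K))$, regarded as matrices indexed by the intervals of $(0,n]$. Under $P_{\Sigma_n}$, the centered form $\xi_n^\top(A_n+N)\xi_n$ is the variable $R_0+R_1$ from the proof of Theorem~\ref{thm:clt}. Hence $q_{n,\Sigma_n}(A_n+N)=n\bar v^\bullet(\Sigma_n)+o_P(n)$. With $\delta=\Sigma_n-\Sigma^*$ for a minimizer $\Sigma^*$, \eqref{eq:cs} gives
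\[
u_n\sqrt n=\langle A_n,S_n(\delta)\rangle\le q_{n,\Sigma_n}(A_n+N)^{1/2}D_n+|\langle N,S_n(\delta)\rangle| .
\]
The last term is zero if $\bullet=\rr$. If $\bullet=\sm$, it is $O_P(\sqrt n\,K\kappa_n)=o_P(u_n\sqrt n)$, by \eqref{eq:bias} applied to $\Sigma_n$ and to $\Sigma^*$. Dividing by $u_n\sqrt n$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Parts 1 and 2.} Theorem~\ref{thm:clt} gives the level of the three tests and the local power of those based on $Z_n^{\sm}$ and $Z_n^{\rr}$. By Theorems~\ref{thm:env} and~\ref{thm:D} with $u_n=u$, these powers equal the envelope. By \eqref{eq:diag2} and the Lipschitz bound in $\Lambda$, we have $|U_B^0(\Lambda)-V_B^{\rr}(\Lambda)|\le Cw_B|[\Lambda]_{12}|$. Hence $\hat v_n^0-\bar v^{\rr}(\Sigma_n)\to0$ in probability whenever $\sup_t|[\Sigma_n(t)]_{12}|\to0$. This proves the statement about $Z_n^0$.

\emph{Part 3.} Restrict $n$ to a subsequence on which $\kappa_n\to\kappa\in(0,\infty)$. Write $\Sigma_{n,u}=\Lambda+uJ/\sqrt n$ and $D_n(u)=D_n(\Sigma_{n,u})$. Suppose that $\phi_n$ has level $\alpha$ and attains the envelope for every $u>0$. We show that $D_n(u)$ must then be asymptotically linear in $u$.

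Let $\Sigma^*$, $F$ and $Q$ be as in \eqref{eq:Q} for $u=1$, and fix $\Pi$ along a subsequence as in that proof. Let $p_1$ and $p_0$ be the densities of $\xi_n$ under $\Sigma_{n,1}$ and $\Sigma^*$. Put
\[
k_n=\exp\big(z_\alpha D_n(1)-D_n(1)^2/2\big),\qquad \phi_n^*=1\{p_1>k_np_0\}.
\]
The test $\phi_n^*$ has size $\alpha+o(1)$ at $\Sigma^*$, and asymptotically the same power as $\phi_n$ at $\Sigma_{n,1}$. Therefore
\[
\int|\phi_n^*-\phi_n|\,|p_1-k_np_0|=\int(\phi_n^*-\phi_n)(p_1-k_np_0)\le o(1).
\]
The limit laws of $\log(p_1/(k_np_0))$ are nondegenerate normal laws. It follows that $\phi_n-1\{Q>z_\alpha D_n(1)\}\to0$ in probability under $\Sigma_{n,1}$. By contiguity (Lemma~\ref{lem:gauss}), the same is true under every $\Sigma_{n,u}$.

Set $\nu_n=\langle F,S_n(J)\rangle/(\sqrt n\,D_n(1))$. By \eqref{eq:norms} and \eqref{eq:cs}, $|\nu_n|\le C(M_n/n)^{1/2}$. Under $\Sigma_{n,u}$, the statistic $Q/D_n(1)$ is asymptotically normal with unit variance and mean $D_n(1)+(u-1)\nu_n$. Since $\phi_n$ attains the envelope at $u$,
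\[
D_n(u)=D_n(1)-\nu_n+u\nu_n+o_P(1)\qquad\text{for every }u>0 .
\]
Letting $u\downarrow0$ and using \eqref{eq:Dbounds} gives $D_n(1)-\nu_n\toP0$. Hence $D_n(u)/u-\nu_n\toP0$ for every $u>0$.

By a diagonal argument, this convergence persists along some sequence $u_n\to0$, and along some sequence $u_n\to\infty$ with $u_n=o(\sqrt n)$. Theorem~\ref{thm:D} gives $\nu_n\toP v^{\rr}(\Lambda)^{-1/2}$ from the first sequence and $\nu_n\toP v^{\sm}(\Lambda)^{-1/2}$ from the second. This is a contradiction. By Theorem~\ref{thm:env}, an AUMP test would attain the envelope at every local alternative, so none exists.

\emph{Part 4.} Let $\pi(d)=\Phi(d-z_{\alpha/2})+\Phi(-d-z_{\alpha/2})$. By Theorem~\ref{thm:clt}, the two-sided test has level $\alpha$, is unbiased, and has local power $\pi(u\,\bar v^\bullet(\Sigma_n)^{-1/2})+o_P(1)$.

Let $\phi_n$ be unbiased and of level $\alpha$, and fix $\Pi$ along a subsequence as before. Consider those $n$ for which the event of Lemma~\ref{lem:dir} occurs. For each real $x$, the function $\Sigma_n+(x-u)H_n/\sqrt n$ belongs to $\cC_n$ for large $n$, and $\psi$ takes the value $\psi_0+x/\sqrt n$ there. Along any further subsequence on which $j_n(H_n)\to j$, Lemma~\ref{lem:gauss} shows that this family converges to the Gaussian shift experiment $\mathcal N(x\sqrt j,1)$.

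Every pointwise limit of power functions is the power function of a test in the limit experiment \cite[Theorem~15.1]{vdv98}. Here that test is unbiased and of level $\alpha$ for $x=0$, so its power at $x=u$ is at most $\pi(u\sqrt j)$. Since $1/j_n(H_n)\ge\bar v^\bullet(\Sigma_n)-\epsilon$ and $\epsilon$ is arbitrary, the claim follows. \qed

\subsection{Proofs of Propositions~\ref{prop:grid} and~\ref{prop:poi}}

\subsubsection*{Proof of Proposition~\ref{prop:grid}}

The proof of Theorem~\ref{thm:env} uses (B2) only through the convergence of $M_n/n$, $w_n/n$ and the sum in \eqref{eq:mesh}. These hold for each fixed $\tau$, which gives the last assertion. By \eqref{eq:comp}, we may compute $D_n$ with $\cJ_{n,\cE_2}$ in place of $\cJ_{n,\Sigma_n}$.

The two grids cut the line into alternating short cells of length $s$ and long cells of length $1-s$. Let $p$ be a point with a short cell on its left and a long cell on its right. Put
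\[
m=\min\{\theta_n,(1-2s)u/2\},\qquad x_1=su+m,\qquad x_2=(1-s)u-m .
\]
Then $x_1+x_2=u$ and $x_2-x_1=((1-2s)u-2\theta_n)_+$. We must show that $D_n^2=x_1^2+x_2^2+o(1)$. The extremal function below is a special case of the one in the Korneichuk--Stechkin lemma~\cite{kor91}.

\emph{Upper bound.} For $0\le y\le1/2$, define
\[
\varphi(p-sy)=-s\,\omega_n(y),\qquad\varphi(p+(1-s)y)=(1-s)\,\omega_n(y).
\]
Concavity gives $s\omega_n(y)+(1-s)\omega_n(y')\le\omega_n(sy+(1-s)y')$. It also gives $a|\omega_n(y)-\omega_n(y')|\le\omega_n(a|y-y'|)$ for $0\le a\le1$. So $\varphi$ has modulus $\omega_n$. Extend it by reflection at the midpoints of the cells. The extension has period $1$ and the same modulus.

The means of $\varphi$ over a long and a short cell differ by $2\int_0^{1/2}\omega_n(y)\,dy$. Hence $\rho=(m/\theta_n)(\varphi-\int_0^1\varphi\,dt)$ has integral $m/\sqrt n$ over each long cell and $-m/\sqrt n$ over each short cell. Since $\int_0^{1/2}\omega_n(y)\,dy\ge\omega_n(1/2)/4$, we have $\sup_t|\rho(t)|=O(n^{-1/2})$. Thus $\cE_2+\rho J\in\cH_n$ for large $n$, and the equality case of \eqref{eq:diag} gives $D_n^2\le x_1^2+x_2^2+o(1)$.

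\emph{Lower bound.} Let $\Sigma\in\cH_n$ and now put $\rho=[\Sigma]_{12}$. Let $f_0$ equal $-(1-s)$ on short cells and $s$ on long cells. Over the half period around $p$,
\[
\int_{p-s/2}^{p+(1-s)/2}f_0\rho\,dt=s(1-s)\int_0^{1/2}\{\rho(p+(1-s)y)-\rho(p-sy)\}\,dy\le\frac{\theta_n}{2\sqrt n}.
\]
The same bound holds on the reflected half periods. Therefore $\int_0^nf_0\rho\,dt\le\sqrt n\,\theta_n+C$.

The function $f=sx_1+(1-s)x_2+(x_2-x_1)f_0$ equals $x_1$ on short cells and $x_2$ on long cells. Using $\int_0^n\rho\,dt=0$ and $(x_2-x_1)\theta_n=(x_2-x_1)m$, we get
\[
\int_0^nf\cdot\Big(\frac u{\sqrt n}-\rho\Big)dt\ge\sqrt n\,(x_1^2+x_2^2)-Cu .
\]
By the Cauchy--Schwarz inequality over the cells and \eqref{eq:diag}, the left-hand side is at most
\[
\big\{(n+1)(x_1^2+x_2^2)\,\cJ_{n,\cE_2}(\Sigma_n-\Sigma)\big\}^{1/2}.
\]
Hence $D_n^2\ge x_1^2+x_2^2-o(1)$. \qed

\subsubsection*{Proof of Proposition~\ref{prop:poi}}

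Sum the terms of $w_K$ first over the second component. This shows that $E[\chi]$ is the mean total length of the intervals of $\Pi^2$ that meet $I^1(0)$, which is $2/\lambda_1+2/\lambda_2$, in agreement with~\cite{hy08}.

The length of $I^l(0)$ has density $\lambda_l^2ye^{-\lambda_ly}$, and the origin is uniformly placed in this interval. Integrating by parts and substituting $x=|t|/y$ gives
\[
k_l(t):=E\Big[\frac{1\{t\in I^l(0)\}}{|I^l(0)|}\Big]=\int_{|t|}^\infty\lambda_l^2e^{-\lambda_ly}\Big(1-\frac{|t|}y\Big)dy=\lambda_l\int_0^1e^{-\lambda_l|t|/x}\,dx .
\]
By independence, $E[1/\chi]=\int_{\mathbb R}k_1k_2\,dt$, which is the stated integral. For equal intensities, use $\int_0^1\int_0^1xy/(x+y)\,dx\,dy=\frac23(1-\log2)$. This proves part~1.

For part~2, let $Q=\frac12\xi_n^\top S_n(J)\xi_n$ and
\[
\phi_n=1\{Q>z_\alpha\sqrt{g_n},\ \|\check\Sigma-\cE_2\|_\infty\le2\epsilon_n\}.
\]
By \eqref{eq:unif}, it suffices to consider nonrandom sequences with $\|\Sigma-\cE_2\|_\infty\le3\epsilon_n$. For these, \eqref{eq:comp} and Lemma~\ref{lem:gauss} show that $(Q-E_\Sigma[Q])/\sqrt{g_n}$ is conditionally asymptotically standard normal. Each non-inner interval contributes at most a constant to $E_\Sigma[Q]$ and to the integral below, so
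\begin{equation}\label{eq:meanQ}
E_\Sigma[Q]=\int_0^n\frac{[\Sigma(t)]_{12}}{\chi(t)}\,dt+O(1).
\end{equation}

Since $1/\chi\le(|I^1(0)||I^2(0)|)^{-1/2}$, we have $E[\chi^{-3}]<\infty$. The variable $\chi^{-1}1\{I^1(0)\cup I^2(0)\subset(-t/2,t/2)\}$ depends only on the points in $[-t/2,t/2]$. By H\"older's inequality, its $L^2$ distance from $1/\chi$ is exponentially small in $t$. Hence the covariance function of $1/\chi(t)$ is integrable.

For nonrandom $\Sigma\in\cH_n$, the integral in \eqref{eq:meanQ} therefore has mean zero and variance $O(n\epsilon_n^2)$. Thus $E_\Sigma[Q]/\sqrt{g_n}\toP0$, which gives the unconditional level. Under $\Sigma_n$, the condition on $\check\Sigma$ holds with probability tending to one, and
\[
E_{\Sigma_n}[Q]/\sqrt{g_n}=u\,(g_n/n)^{1/2}\toP u\,v^{\sm}(\cE_2)^{-1/2}.
\]
This gives the stated power. \qed

\end{document}
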